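# The Akhil–Sundaresan Iteration Without Curvature Bounds: A Four-Fifths Threshold for Vanishing Step Sizes and a Late Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akhil and Sundaresan gave a network utility maximization algorithm whose iterates are always feasible and converge to the optimum for differentiable, increasing, strictly concave utilities. We ask how much of this survives when the number of iterations must be fixed without knowing the utilities or a bound on their curvature. Utilities are normalized to vanish at zero, and the algorithm starts at the max-min fair point. For every vanishing, nonsummable sequence of step sizes in $(0,1/2]$, the best iterate and the step-weighted average guarantee exactly $4/5$ of the optimal utility, in the limit and in the worst case over networks. A suitable constant step comes within $\varepsilon$ of this fraction in $O(\varepsilon^{-2}\log n)$ iterations for $n$ users. No deterministic rule that chooses step sizes from the reported payments guarantees more than $12/13$. The last iterate is far worse. With the original step sizes $1/(k+1)$, we construct networks on which, for every large $K$, some smooth strictly concave utilities leave the $K$th iterate with an $O(1/n)$ fraction of the optimum.

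## 1. Introduction and the main results

### 1.1 Background

Consider $n$ users with fixed nonempty routes in a network with positive link capacities $c$. If $A$ is the $0$–$1$ link-user incidence matrix, the feasible flows form the set $\mathcal A=\{x\ge0: Ax\le c\}$. We specify networks by $(A,c)$ alone. Any such pair can be realized by directed paths, by joining successive links of each route with private edges of large capacity.

A *utility* is a continuous, concave, nondecreasing function $w_e$ on $[0,\infty)$ with $w_e(0)=0$. It is *regular* if it is infinitely differentiable with $w_e'>0$ and $w_e''<0$. Put
$$W(x)=\sum_{e=1}^n w_e(x(e)),\qquad W^\star=\max_{x\in\mathcal A}W(x).$$

In Kelly's decomposition [8, 9] the utilities are private. Each user announces a payment $p_e\ge0$, and the network computes a *proportionally fair* point $v$, that is, a maximizer of $\sum_{e:p_e>0}p_e\ln v(e)$ over $\mathcal A$. By first-order optimality, a feasible $v$ is such a point if and only if it is positive on the paying users and
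$$\sum_{e:p_e>0}p_e\frac{z(e)}{v(e)}\le\sum_e p_e\qquad\text{for all }z\in\mathcal A.\tag{1}$$

Akhil and Sundaresan [1] built the following iteration on this decomposition.

**Algorithm 1.** Start at a positive $x^{(0)}\in\mathcal A$. For $k=0,1,\dots$:

1. *User update:* $p_e^{(k)}=x^{(k)}(e)\,w_e'(x^{(k)}(e))$.
2. *Network update:* find a proportionally fair point $v^{(k)}$ for $p^{(k)}$, and set $x^{(k+1)}=x^{(k)}+a_{k+1}(v^{(k)}-x^{(k)})$.

Their step sizes are $a_k=1/(k+1)$, and they note that $a_k\to0$ and $\sum a_k=\infty$ suffice. They prove convergence to the optimum for increasing, strictly concave utilities, which are implicitly differentiable.

As in the simulations of [1], **we always take $x^{(0)}$ to be the max-min fair point**. It is characterized by each user having a saturated link on which no user has a larger rate [2, Sec. 6.5]. Consequently,
$$x(e)\le n\,x^{(0)}(e)\qquad\text{for all }x\in\mathcal A\text{ and all }e.\tag{2}$$
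At a kink, $w_e'$ may be any supergradient. No iterate in our examples lands on a kink during the period considered.

### 1.2 Uniformity and the motivation for this work

The convergence rate of Algorithm 1 is left open in [1]. Since the operator does not know the utilities, a rate that depends on their curvature does not tell the operator how long to wait. Large curvature is also natural, because a user with a fixed demand $\theta$ has a utility close to $\min\{s,\theta\}$.

We therefore ask which fraction of $W^\star$ the algorithm secures after a number of iterations that may depend arbitrarily on the network, but not on the utilities.

### 1.3 Most relevant related works

La and Anantharam [10] and Hou and Kumar [5] studied earlier iterations of this type. The closest negative result is in [1, Appendix A], where a constant step size produces a cycle on one link. Vanishing step sizes remove that cycle, but they do not remove the loss found here.

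On one link and with $a_k=1$, Algorithm 1 is a multiplicative gradient update like Cover's [4]. R. Zhao [15] proves $O(\log n/k)$ rates for such updates with logarithmically homogeneous objectives. Logarithmic potentials are standard for these methods and for proportional response dynamics [3]. Our potential is a variant whose weights depend on the utility already obtained.

Nonsmoothness is known to defeat the Frank–Wolfe method [13, 14] and sign descent [7]. Hiding a kink from the queries is an instance of the resisting oracle idea [11]. Johari and Tsitsiklis [6] proved a sharp $3/4$ efficiency bound for equilibria of price-anticipating users. Our users take prices as given, and the loss comes from the dynamics. We know of no earlier sharp curvature-free guarantee for Algorithm 1.

### 1.4 Our main results

Write $t_K=\sum_{k=1}^K a_k$ and $\bar x^{(K)}=t_K^{-1}\sum_{k=0}^{K-1}a_{k+1}x^{(k)}$. This average is feasible, and the network can compute it.

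**Theorem 1 (guarantee).** *For every network, all utilities, all step sizes in $(0,1/2]$ and all $K\ge1$, both $W(\bar x^{(K)})$ and $\max_{k<K}W(x^{(k)})$ are at least*
$$\frac45\left(1-\frac{\ln n+2\sum_{k=1}^Ka_k^2}{t_K}\right)W^\star .$$

A *decentralized rule* chooses $a_{k+1}\in[0,1]$ as a deterministic function of the network and of $p^{(0)},\dots,p^{(k)}$. Fixed sequences are a special case. Line searches that use utility values are not covered.

**Theorem 2 (barrier).** *Fix $0<\varepsilon\le1/10$ and a decentralized rule. Consider two cases.*

*(a) The rule always has $a_k\le1/2$, and $a_k\le\varepsilon/5$ for all $k$ beyond a fixed $k_0$. Put $\varrho=4/5$.*

*(b) The rule is arbitrary. Put $\varrho=12/13$.*

*In each case there is a network with four capacity constraints, depending only on $\varepsilon$ and, in (a), on $k_0$, with the following properties.*

1. *For some strictly increasing, strictly concave utilities, two of which have a kink, every convex combination $x$ of the iterates has $W(x)\le(\varrho+\varepsilon)W^\star$.*
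2. *For every $K$ there are regular utilities for which this bound holds on the convex hull of $x^{(0)},\dots,x^{(K)}$.*

**Theorem 3 (collapse).** *Let $a_k=1/(k+1)$ and let $N\ge64$ be a power of two. There are a network with $n=5N-3$ users and a number $\beta>0$ such that, for every sufficiently large $K$, some regular utilities satisfy $W(x^{(0)})\ge W^\star/4$ and*
$$W(x^{(k)})\le\frac{240}{n-2}\,W^\star\qquad\text{for all }K^{1-\beta}\le k\le K .$$

### 1.5 Consequences for Algorithm 1

Fix step sizes in $(0,1/2]$ with $a_k\to0$ and $\sum a_k=\infty$. Then $\sum_{k\le K}a_k^2=o(t_K)$, so Theorems 1 and 2(a) give
$$\inf_{\text{networks}}\ \lim_{K\to\infty}\ \inf_{\text{regular }w}\ \max_{k\le K}\frac{W(x^{(k)})}{W^\star}=\frac45 .$$
If the limit and the inner infimum are exchanged, the value is $1$ by [1]. Below the threshold, progress can be fast: for $0<\varepsilon<1$, the constant step $\varepsilon/4$ secures $\frac45(1-\varepsilon)W^\star$ once $K\ge8\varepsilon^{-2}\ln n$.

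By (2) and concavity, the starting point already has utility at least $W^\star/n$. Theorem 3 shows that, in the worst case over networks, the last iterate improves on this guarantee by at most a constant factor, however late it is taken. The collapse occupies all but a vanishing fraction of the first $K$ iterations.

### 1.6 The source of the loss

*1) Users who take turns.* Take three users, with a link of capacity $2$ for each pair of them. Users 1 and 2 have utility $\min\{s,1\}$, and user 3 has a linear utility of slope just under $1/2$. The optimum $(1,1,1)$ is worth nearly $5/2$.

Near $(1,1,0)$, users 1 and 2 take turns falling below their demands. The one below pays about $1$ and is assigned about $2$ in $v^{(k)}$. User 3 thus faces a price of about $1/2$ in every round and stays out, although both its links are half empty at $x^{(k)}$. The utility stays near $2$.

*2) Feasibility is not the cause.* The set $(1-\varepsilon)\mathcal A+\varepsilon x^{(0)}$ contains a point worth at least $(1-\varepsilon)W^\star$, and on it $w_e'\le W^\star/(\varepsilon x^{(0)}(e))$. The normalized projected subgradient method [12, Sec. 3.2] on this set is always feasible and needs the same user reports. Its best iterate reaches $(1-2\varepsilon)W^\star$ in a time that depends only on the network and $\varepsilon$.

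### 1.7 Organization

Sections 2, 3 and 4 prove Theorems 1, 2 and 3, respectively. Section 5 concludes. The Appendix contains a smoothing lemma used in Section 4.

## 2. Proof of the Guarantee

We assign a potential to each user, bound its first-order change, and then account for the finite step. Summing with (1) proves the theorem. The potential involves $w_e$ but not $w_e'$, which is why curvature does not enter.

### 2.1 A potential for one user

Fix a utility $w$ and a rate $z\ge0$. Put
$$b=w(z),\qquad \omega(s)=b-\tfrac34\min\{w(s),b\},\qquad \Phi(s)=\int_1^s\frac{\omega(u)}u\,du .$$
Note that $b/4\le\omega\le b$. Fix $x>0$, and put $p=xw'(x)$ and $G=\min\{zw'(x),b\}$. In the next two lemmas $r>0$. When $G=0$ we also allow $r=0$ and read $G/r$ as $0$.

**Lemma 1.** $\ \omega(x)(r-1)+G/r\ \ge\ b-\frac54w(x)+p$.

*Proof.* Concavity gives $p\le w(x)$ and $b\le w(x)+zw'(x)-p$. Hence
$$G\ge b-w(x)+p.\tag{3}$$
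Let $q=\min\{w(x),b\}$. By (3) and $G\ge0$, we have $b-q\le G\le b$. Therefore
$$\omega(x)=(b-q)+\frac q4\le\Big(\sqrt G+\frac{\sqrt q}2\Big)^2,\qquad \omega(x)\ge b-\sqrt{bq}+\frac q4=\Big(\sqrt b-\frac{\sqrt q}2\Big)^2 .$$
It follows that $|\sqrt{\omega(x)}-\sqrt G|\le\sqrt q/2$. By the arithmetic-geometric mean inequality,
$$\omega(x)(r-1)+\frac Gr\ge G-\big(\sqrt G-\sqrt{\omega(x)}\big)^2\ge G-\frac{w(x)}4 .$$
Now apply (3). ∎

**Lemma 2.** *Let $0<a\le1/2$ and $x^+=x(1+a(r-1))$. Then*
$$\Phi(x^+)-\Phi(x)+\frac{aG}r\ \ge\ a\Big(b-\frac54w(x)+p\Big)-2a^2b .$$

*Proof.* For $r\ge3$, the derivative of the left side in $r$ is
$$\frac{a\,\omega(x^+)}{1+a(r-1)}-\frac{aG}{r^2}\ge ab\Big(\frac1{2(r+1)}-\frac1{r^2}\Big)\ge0 .$$
So we may assume $r\le3$. Then $u=a(r-1)$ lies in $[-a,2a]$.

The function $\Phi(s)-b\ln s$ has derivative $-\frac34\min\{w(s),b\}/s$. This derivative is nondecreasing, because $\min\{w,b\}$ is concave and vanishes at zero. The function is therefore convex, and
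$$\Phi(x^+)-\Phi(x)\ge\omega(x)u-b\big(u-\ln(1+u)\big).$$
The last bracket is at most $u^2/2$ for $u\ge0$ and at most $u^2$ for $-1/2\le u\le0$. In both cases it is at most $2a^2$. Lemma 1 completes the proof. ∎

### 2.2 Summing over the users

*Proof of Theorem 1.* Let $z$ be optimal, and define $b_e$ and $\Phi_e$ from $w_e$ and $z(e)$. At iteration $k$, apply Lemma 2 to each user with $r_e=v^{(k)}(e)/x^{(k)}(e)$. If $G_e>0$, then $p_e^{(k)}>0$ and so $r_e>0$. By (1),
$$\sum_e\frac{G_e}{r_e}\le\sum_{e:p_e^{(k)}>0}p^{(k)}_e\frac{z(e)}{v^{(k)}(e)}\le\sum_ep_e^{(k)} .$$
With $\Psi(x)=\sum_e\Phi_e(x(e))$, we obtain
$$\Psi(x^{(k+1)})-\Psi(x^{(k)})\ge a_{k+1}\Big(W^\star-\frac54W(x^{(k)})\Big)-2a_{k+1}^2W^\star .$$
By (2) and $0\le\omega_e\le b_e$, we have $\Psi(x^{(K)})-\Psi(x^{(0)})\le W^\star\ln n$. Summing over $k<K$ gives the stated lower bound for $t_K^{-1}\sum_{k<K}a_{k+1}W(x^{(k)})$. This average is at most the largest $W(x^{(k)})$ and, by concavity, at most $W(\bar x^{(K)})$. ∎

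## 3. Proof of the Barrier

We make the example of Section 1.6 precise. We first place the kinks where the rule never lands. We then bound one network update and show that the rate of user 3 never exceeds $\varepsilon$.

### 3.1 The construction

In case (a), let $h=2$ and $g=(1-\varepsilon)/2$. In case (b), let $h=3/2$ and $g=(1-\varepsilon)/3$. The constraints are
$$x(1)+x(2)\le2,\quad x(1)+x(3)\le h,\quad x(2)+x(3)\le h,\quad \sum_{e=3}^nx(e)\le1 .$$
Put $\delta=1/(n-2)$, and take $n$ so large that $\delta\le\varepsilon^2/6$. In case (a), also require
$$4\delta\exp(2\tau+1)\le\varepsilon,\qquad\text{where }\tau=k_0/2+\ln(4/\varepsilon).\tag{4}$$
The max-min fair point is $(1,1,\delta,\dots,\delta)$.

Let $f(s)=\delta(1-\exp(-s))$. For $\theta\in(0,\delta)$, put $\theta_1=1+\theta$ and $\theta_2=1-\theta$, and define
$$w_i(s)=\min\{s,\theta_i\}+f(s)\ \ (i=1,2),\qquad w_3(s)=(g-\delta)s+f(s),\qquad w_e=f\ \ (e>3).$$
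These utilities are strictly increasing and strictly concave. By induction, all payments and iterates are positive and every $v^{(k)}$ is unique.

**Lemma 3.** *There is a $\theta\in(0,\delta)$ such that $x^{(k)}(i)\ne\theta_i$ for $i=1,2$ and all $k$.*

*Proof.* Away from the kinks, $p^{(k)}$ is determined by $x^{(k)}$ and two bits recording whether $x^{(k)}(i)<\theta_i$. It has no other dependence on $\theta$. Since the rule is deterministic, the first iterate to land on a kink is determined by a finite string of bits. It therefore lies in a countable set that does not depend on $\theta$. Only countably many values of $\theta$ are excluded. ∎

Fix such a $\theta$. If an iterate has $x(1)+x(2)=2$, exactly one of users 1 and 2 is below its kink. We call that user *hungry*.

### 3.2 Analysis of the iterates

**Lemma 4.** *Suppose an iterate has $x(1)+x(2)=2$. Let $\ell$ be the hungry user's rate and let $y=x(3)$. If $\delta+gy<(h-1)\ell$, then the proportionally fair point $v$ gives the hungry user at least $h\ell/(\ell+\delta+gy)$, and*
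$$v(1)+v(2)=2,\qquad v(3)\le h(\delta+gy)/\ell .$$

*Proof.* Say user 1 is hungry; the other case is symmetric. Then $p_1\ge\ell$, $p_2\le\delta$ and $p_3\le gy$. Apply (1) with the feasible point $z=(h,0,0,v(4),\dots,v(n))$ to get
$$v(1)\ge\frac{hp_1}{p_1+p_2+p_3}\ge\frac{h\ell}{\ell+\delta+gy}>1 .$$
The bound on $v(3)$ follows from $v(3)\le h-v(1)$. Moreover, $v(2)<1$ and $v(3)<h-1$, so the third constraint is slack. Since $p_2>0$, user 2 must cross a saturated link, which is therefore the first. ∎

**Lemma 5.** *The rates $y_k=x^{(k)}(3)$ satisfy $y_k\le\varepsilon$ for all $k$.*

*Proof.* *Case (b).* Suppose $x^{(k)}(1)+x^{(k)}(2)=2$ and $y_k\le\varepsilon$, as holds at $k=0$. Feasibility gives $\ell\ge1/2$, so Lemma 4 applies. It preserves the equality and yields $v^{(k)}(3)\le3\delta+(1-\varepsilon)y_k\le\varepsilon$. This closes the induction.

*Case (a).* Put $d_k=x^{(k)}(1)-\theta_1$. We first show by induction that $x^{(k)}(1)+x^{(k)}(2)=2$ and $|d_k|\le3/5$. Both hold at $k=0$.

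Given these statements, $\ell\ge1-\delta-|d_k|\ge1/3$. The other user has rate $2-\ell$, so $y_k\le\ell$ and $\delta+gy_k\le3\ell/5$. Lemma 4 preserves the equality and gives the hungry user at least $5/4$. Thus $v^{(k)}(1)-\theta_1$ has the opposite sign to $d_k$, and its modulus is at most $1+\delta\le6/5$. Hence
$$|d_{k+1}|\le\max\big\{(1-a_{k+1})|d_k|,\ \tfrac65a_{k+1}\big\}\le\tfrac35,\tag{5}$$
which closes the induction.

Since $\ell\ge1/3$, Lemma 4 gives $v^{(k)}(3)\le6\delta+3y_k$. Therefore
$$y_{k+1}+3\delta\le(1+2a_{k+1})(y_k+3\delta),$$
and so $y_k\le4\delta\exp(2t_k)$. By (4), $y_k\le\varepsilon$ whenever $t_k\le\tau+1/2$. This covers every $k$ up to and including the first one with $t_k\ge\tau$, if there is one.

If $t_k\ge\tau$, then $k\ge k_0$, and iterating (5) gives
$$|d_k|\le\max\{\exp(t_{k_0}-t_k),\ \varepsilon/4\}=\varepsilon/4 .$$
So $\ell\ge1-\varepsilon/2$, and Lemma 4 gives $v^{(k)}(3)\le3\delta+(1-\varepsilon/2)y_k$. The right side is at most $\varepsilon$ when $y_k\le\varepsilon$, so the bound persists. ∎

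*Proof of Theorem 2.* Every feasible $x$ with $x(3)\le\varepsilon$ has
$$W(x)\le2+3\delta+g\varepsilon\le2+\varepsilon .$$
By Lemma 5, this applies to all convex combinations of iterates. On the other hand,
$$W^\star\ge W(1,1,h-1,0,\dots,0)\ge2-\delta+(g-\delta)(h-1).$$
This is at least $5/2-\varepsilon$ in case (a) and at least $13/6-\varepsilon$ in case (b). In both cases the ratio is at most $\varrho+\varepsilon$, which proves the first assertion.

Given $K$, convolve $\min\{s,\theta_i\}$ with a smooth even probability density. Take the radius of its support smaller than the distance from $\theta_i$ to $\{0,x^{(0)}(i),\dots,x^{(K)}(i)\}$. The resulting $w_i$ is regular, is no larger than before, and is unchanged near these points, which include $1$. The rule sees the same payments and produces the same iterates up to time $K$. Both utility estimates remain valid. ∎

## 4. Proof of the Collapse

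A user that is priced out for a long time needs a long time to recover. We let one population of oscillating users price out users $Y_1,\dots,Y_L$ in succession. On the scale $\ln k$, each phase is much shorter than the one before, so no earlier victim has time to recover.

The sign pattern of the oscillation selects the victim. A small user $R_j$ makes the oscillation drift during phase $j$ until the pattern switches. We describe the network, analyze one phase as a scalar recursion, and then verify that Algorithm 1 follows these recursions. Throughout, $N$ is fixed and $K$ is sufficiently large in terms of $N$.

### 4.1 The network

Let $L=N-1$. Let $\xi_0,\dots,\xi_L\in\{\pm1\}^N$ be the mutually orthogonal rows of a Sylvester–Hadamard matrix, with $\xi_0$ the all-ones row. There are $2N$ *paired users* $(i,\sigma)$, with $1\le i\le N$ and $\sigma=\pm1$. There are also users $Y_j,Z_j,R_j$ for $1\le j\le L$. Define the *teams*
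$$B_j^\pm=\{(i,\pm\xi_j(i)):1\le i\le N\},\qquad 0\le j\le L .$$
The links are as follows, for all $i$ and all $j\ge1$.

| Users on the link | Capacity |
|---|---|
| $(i,+1),(i,-1)$ | $2$ |
| $B_0^+$ | $7N/4$ |
| $B_0^-$ | $7N/4$ |
| $B_j^+\cup\{Y_j,R_j\}$ | $2N$ |
| $B_j^-\cup\{Y_j\}$ | $2N$ |
| $Y_j,Z_j$ | $N/2$ |
| $R_j$ | $N/4$ |

The max-min fair point gives $1$ to each paired user and $N/4$ to every other user.

Put $\eta=N^{-2}$ and $T_j=T\eta^j$, where $T$ is chosen so that $T_1+\dots+T_L=\ln(64K)$. Put
$$\gamma_j=\tfrac12\exp(-T_1-\dots-T_j).$$
Then $\gamma_0=1/2$ and $\gamma_L=1/(128K)$, and every $T_j$ tends to infinity with $K$.

### 4.2 One phase

We will choose even times $2=k_1<k_2<\dots<k_{L+1}$. *Phase $j$* consists of the times $k_j\le k<k_{j+1}$. For a given $j$, the rate of $Y_j$ will be $Ny_k$, where
$$y_0=\tfrac14,\qquad y_{k+1}=y_k+\frac{u_k-y_k}{k+2}.$$
We suppress the index $j$ on $y_k$ and $u_k$. Outside phase $j$, set
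$$u_k=\frac{y_k}{2(y_k+4\eta)}.\tag{6}$$
In phase $j$, let $u_k\in(0,1/2)$ and $h_k$ solve
$$\frac{y_k}{4}=\frac{u_k}{h_k}+\frac{\eta u_k}{1/2-u_k},\qquad h_k=\begin{cases}2-u_k,&k\text{ even},\\ (2-u_k)/(1+\gamma_j),&k\text{ odd}.\end{cases}\tag{7}$$
The right side of the first equation increases from $0$ to $\infty$ with $u_k$, so the solution exists and is unique. We always have $0<y_k\le1/2$, and (6) gives $y_{k_j}\ge1/4$.

**Lemma 6.** *Suppose $k_j$ is even and $2\le k_j\le1/\gamma_{j-1}$. There are an even $k_{j+1}>k_j$ and a number $\rho_j\in(0,4\gamma_j]$ with the following properties.*

1. $1/(128\gamma_j)<k_{j+1}\le1/\gamma_j$.
2. $y_k\le y_{k_j}\sqrt{(k_j+2)/(k+2)}$ *for* $k_j\le k\le k_{j+1}$.
3. *The sequence given by $\alpha_{k_j}=\rho_j$ and $\alpha_{k+1}=\alpha_k-(-1)^k(h_k-1)$ reaches $0$ at time $k_{j+1}$. Throughout phase $j$,*
$$\gamma_j/2\le(-1)^k\alpha_k\le1-\gamma_j/2 .$$

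*Proof.* Write $\gamma=\gamma_j$, and for now run (7) for all $k\ge k_j$. Since $h_k<2$, we have $u_k\le y_k/2\le1/4$, and hence $h_k\ge3/2$. The decrements $D_k=y_k-y_{k+1}$ satisfy
$$\frac{y_k}{2(k+2)}\le D_k\le\frac{y_k}{k+2}.\tag{8}$$
Property 2 follows from $\big(1-\frac1{2(k+2)}\big)^2\le\frac{k+2}{k+3}$.

On $[0,1/4]$, the function $F(u)=u/(2-u)+\eta u/(1/2-u)$ has derivative in $[1/2,1]$. For even $k$, (7) gives
$$F(u_k)-F(u_{k+1})=\frac{D_k}4+\frac{\gamma u_{k+1}}{2-u_{k+1}} .$$
Thus $D_k/4\le u_k-u_{k+1}\le D_k/2+\gamma/2$. The change of $\alpha$ over two steps is
$$I_k=h_{k+1}-h_k=u_k-u_{k+1}-\gamma h_{k+1},$$
so
$$D_k/4-2\gamma\le I_k\le D_k/2-\gamma .\tag{9}$$

For even $k\ge k_j$, let $\Delta(k)=I_{k_j}+I_{k_j+2}+\dots+I_{k-2}$. By (9),
$$\Delta(k)\le\tfrac14-\tfrac\gamma2(k-k_j).\tag{10}$$
By (8), $D_{k+1}\le2D_k$, so $D_k\ge(y_k-y_{k+2})/4$. Combine this with (9), property 2, $y_{k_j}\ge1/4$ and $1-\sqrt s\ge(1-s)/2$ to get
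$$\Delta(k)\ge\frac{y_{k_j}-y_k}{16}-\gamma(k-k_j)\ge(k-k_j)\Big(\frac1{128(k+2)}-\gamma\Big).\tag{11}$$

Let $k^*$ be the first even time with $\Delta(k^*)<0$, which exists by (10). Put $k_{j+1}=k^*+2$. By (11), $k_{j+1}>1/(128\gamma)$. Applying (10) at $k^*-2$ gives $k_{j+1}\le k_j+4+1/(2\gamma)$. This is at most $1/\gamma$, since $\gamma k_j\le\exp(-T_j)\to0$. Property 1 follows.

Property 2 now gives $y_{k^*}\le8\exp(-T_j/2)\le1/128$. By (8), $D_{k^*}\le\gamma$, and by (9), $I_{k^*}\le-\gamma/2$. Define $\rho_j=-\Delta(k_{j+1})$. Then $\rho_j>\gamma/2$. Also $\rho_j\le4\gamma$, because $\Delta(k^*-2)\ge0$ and every $I_k\ge-2\gamma$.

For even $k$ we have $\alpha_k=\rho_j+\Delta(k)$. This is at least $\rho_j$ before $k^*$, equals $-I_{k^*}\ge\gamma/2$ at $k^*$, and vanishes at $k_{j+1}$. By (10), it never exceeds $1/3$. For odd $k$ in the phase,
$$-\alpha_k=(h_{k-1}-1)-\alpha_{k-1}\in[1/6,\ 1-\gamma/2].$$
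This proves property 3. ∎

Applying the lemma for $j=1,\dots,L$ defines all the $k_j$ and $\rho_j$. Property 1 gives $k_{L+1}>K$.

### 4.3 The utilities and the trajectory

Put $\pi=\frac47\sum_{j=1}^L\rho_j\xi_j$ and $\zeta=\gamma_L/(8(K+1))$. Then $\sum_i\pi(i)=0$, and $\pi\to0$ as $K\to\infty$. We specify the utilities by their derivatives:
$$w'_{(i,\sigma)}(s)=\begin{cases}\frac85(1+\pi(i)),&s<2/3,\\ 1/s,&2/3<s<1-\sigma\zeta,\\ 0,&s>1-\sigma\zeta,\end{cases}$$
$$w'_{Y_j}(s)=\tfrac14,\qquad w'_{Z_j}(s)=\min\{1,\eta N/s\},\qquad w'_{R_j}(s)=\min\{1,\gamma_jN/s\}.$$
These derivatives are nonnegative, bounded and nonincreasing. The utilities will be made regular at the end.

Some payments will be zero, so we need a tie-breaking convention. Call a feasible point *efficient* if every user crosses a saturated link, and let the network choose an efficient proportionally fair point.

**Lemma 7.** *For $k\le K$, no rate is at a kink and the efficient proportionally fair point is unique. The rate of $Y_j$ is $Ny_k$, and*
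$$x^{(k)}(i,\sigma)=1+\frac{\sigma S_k(i)}{k+1},$$
*where $S_0=0$, $S_1=-\frac34\xi_0$, and, in phase $j$,*
$$S_k=\alpha_k\xi_j+\sum_{l>j}\rho_l\xi_l .\tag{12}$$

*Proof.* We use induction on $k$. We also maintain that $Z_j$ and $R_j$ have rates at least $\eta N$ and $\gamma_jN$, so that they pay exactly these amounts.

*Who pays.* The user $(i,\sigma)$ is above its upper kink exactly when $\sigma\big(S_k(i)/(k+1)+\zeta\big)>0$.

At $k=0$, the paying paired users are those of $B_0^-$, and each pays $1$. At $k=1$, they are those of $B_0^+$. These have rate $5/8$ and pay $1+\pi(i)$.

In phase $j$ we have $\sum_{l>j}\rho_l\le\gamma_j/4$. By Lemma 6, $S_k$ has sign pattern $(-1)^k\xi_j$, and
$$(k+1)\zeta<\gamma_j/4\le|S_k(i)|<1 .$$
So the paying team is $B_j^-$ for even $k$ and $B_j^+$ for odd $k$. Since $k\ge2$, its members lie strictly between their two kinks and each pays $1$. Their partners lie strictly above their upper kinks.

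*The candidate $v$.* Give each paying paired user $7/4$ at $k=0$, $\frac74(1+\pi(i))$ at $k=1$, and $h_k$ in phase $j$. Give its partner the rest of their link of capacity $2$.

For every $l$, give $Y_l$ the rate $Nu_k$ from its own recursion, and give $Z_l$ the rate $N(1/2-u_k)$. Give $R_l$ the rate $N/4$, except at odd times in phase $l$, when it receives $\gamma_lh_kN$.

*Feasibility.* The paying team's link is saturated, by $\sum_i\pi(i)=0$ and (7). The link of the complementary team is slack. By orthogonality, every other team has total rate $N$, or $N+o(1)$ when $k=1$. Its link is slack too, since $Y_l$ and $R_l$ together use at most $3N/4$. The remaining constraints hold by construction.

*Optimality.* Price the paying team's link at $4/7$ when $k\le1$ and at $1/h_k$ otherwise. Price the link of $Y_l,Z_l$ at $\eta/(1/2-u_k)$. Price the private link of $R_l$ at $4\gamma_l$ when it is saturated. All other prices are zero.

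Only saturated links are priced. By (6) and (7), each user's payment equals its rate times the total price of its route. These are the Karush–Kuhn–Tucker conditions, so $v$ is proportionally fair.

*Uniqueness.* By strict concavity, all proportionally fair points agree on the paying users. A nonpaying user can receive at most what its partner leaves. All its other links are slack even when every nonpaying user receives that amount. Efficiency therefore forces $v$.

*The next iterate.* We have $(k+2)x^{(k+1)}=(k+1)x^{(k)}+v$, so $S_{k+1}(i)=S_k(i)+v(i,+1)-1$. This gives the stated $S_1$, and then $S_2=\frac74\pi=\sum_l\rho_l\xi_l$.

In phase $j$ it gives $S_{k+1}=S_k-(-1)^k(h_k-1)\xi_j$. At time $k_{j+1}$ the coefficient of $\xi_j$ vanishes, leaving (12) for the next phase. Finally, $v(Z_l)\ge\eta N$ and $v(R_l)\ge\gamma_lN$, so the auxiliary bounds persist. ∎

### 4.4 The utility at late times

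*Proof of Theorem 3.* Put $\beta=\eta^L$. Since $\eta+\dots+\eta^L\le1/2$, we have $T_L\ge2\beta\ln K$. Any $k\in[K^{1-\beta},K]$ therefore satisfies $k\ge K\exp(-T_L/2)$.

Also $k_L\le1/\gamma_{L-1}=128K\exp(-T_L)$. Hence $k$ lies in phase $L$, and Lemma 6 gives $x^{(k)}(Y_L)=O(\exp(-T_L/4))$.

Now let $j<L$. By Lemma 6, the rate of $Y_j$ at time $k_{j+1}$ is at most $8N\exp(-T_j/2)$. Afterwards (6) gives $u_i\le y_i/(8\eta)$ at each time $i$. Up to time $K$, the rate therefore grows by a factor of at most
$$\prod_{i=k_{j+1}}^{K-1}\Big(1+\frac1{8\eta(i+2)}\Big)\le\Big(\frac K{k_{j+1}}\Big)^{1/(8\eta)}\le\Big(\frac{\gamma_j}{\gamma_L}\Big)^{1/(8\eta)}\le\exp(T_j/4).$$
The last step uses $\sum_{l>j}T_l\le2\eta T_j$. Thus every $Y_j$ has rate $o(1)$, uniformly for $k\in[K^{1-\beta},K]$.

At any feasible point, each paired user has utility less than $2$. Each $Z_j$ has utility at most $\eta N(1+\ln(1/\eta))\le1$, and each $R_j$ has utility at most $\gamma_jN(1+\ln(1/\gamma_j))=o(1)$. Hence $W(x^{(k)})<6N$ on the stated range.

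Giving $N/2$ to every $Y_j$ and nothing to the other users is feasible, so $W^\star\ge LN/8$. Therefore
$$\frac{W(x^{(k)})}{W^\star}<\frac{48}L=\frac{240}{n-2}.$$
We also have $W(x^{(0)})\ge LN/16$ and $W^\star<LN/8+6N$. Since $L\ge63$, this gives $W(x^{(0)})>W^\star/4$.

These are finitely many strict inequalities. By Lemma 7 and Lemma 8 in the Appendix, they also hold for suitable regular utilities. ∎

## 5. Conclusion

The convergence theorem of [1] cannot be made uniform over the utilities, and it does not extend to strictly concave utilities with kinks. For vanishing, nonsummable steps in $(0,1/2]$, the uniform guarantee for the best or step-averaged iterate is exactly $4/5$. For the last iterate with the original steps, it is $O(1/n)$.

Two questions remain open. The best guarantee of an arbitrary decentralized rule lies between $4/5$ and $12/13$, and we have not determined it. We also do not know whether the last iterate can fall below a fraction of order $1/n$.

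## Appendix. Passing to regular utilities

**Lemma 8.** *Fix step sizes in $(0,1)$ and Lipschitz utilities. Suppose that, for each $k<K$, every $w_e$ is differentiable at $x^{(k)}(e)$ and $v^{(k)}$ is the unique efficient proportionally fair point. Then there are regular utilities $w_e^\nu$ that converge uniformly to $w_e$ as $\nu\to\infty$, and whose iterates converge to $x^{(k)}$ for each $k\le K$.*

*Proof.* Let $\kappa$ be a smooth probability density supported in $[1,2]$, and put
$$w_e^\nu(s)=\int\big(w_e(s+u/\nu)-w_e(u/\nu)\big)\kappa(u)\,du+\frac{1-\exp(-s)}\nu .$$
These utilities are regular and converge uniformly to $w_e$. The derivative at $s$ is within $1/\nu$ of an average of $w_e'$ over $[s+1/\nu,s+2/\nu]$. So $(w_e^\nu)'(s_\nu)\to w_e'(s)$ whenever $s_\nu\to s>0$ and $w_e$ is differentiable at $s$.

Suppose the $k$th iterates converge, as they do for $k=0$. Then the payments $p^\nu$ converge to $p^{(k)}$. They are positive, so their proportionally fair points $v^\nu$ are efficient. Efficiency is a closed condition, so every limit point $v$ of $(v^\nu)$ is efficient.

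By (1), for all $z\in\mathcal A$,
$$\sum_{e:p_e^{(k)}>0}p_e^\nu\frac{z(e)}{v^\nu(e)}\le\sum_ep_e^\nu .$$
Taking $z>0$ shows that $v(e)>0$ whenever $p_e^{(k)}>0$. Passing to the limit gives (1) for $p^{(k)}$ and $v$. By uniqueness, $v=v^{(k)}$. Hence $v^\nu\to v^{(k)}$, and the next iterates converge. ∎
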